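# A One-Step Proof of Linear Speedup with Network-Independent Learning Rates

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Yuan, Alghunaim, and Yuan showed that Exact-Diffusion and D-SGD achieve linear speedup on strongly convex problems for every learning rate $\alpha\le 1/(4L)$, whatever the network. Their argument combines a stability theorem, a complex change of basis, and a pair of coupled error inequalities. We replace these with a single recursion in a norm that discounts disagreement between nodes. The recursion follows from one scalar identity and one expansion of a square. The proof covers both algorithms, holds for all $\alpha\le 1/L$, and gives explicit constants that do not involve the smallest nonzero eigenvalue of the mixing matrix.**

## I. INTRODUCTION

Consider $n\ge2$ nodes that exchange information with their neighbors in order to solve

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E\,F_i(x;\xi_i).\tag{1}$$

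Node $i$ can only sample gradients of its own cost $f_i$, with variance at most $\sigma^2$. An algorithm with learning rate $\alpha$ has *linear speedup* if the leading term of its steady-state error is $O(\alpha\sigma^2/n)$.

Two standard methods for (1) are D-SGD [2], [3] and Exact-Diffusion, also called NIDS or D$^2$ [4]–[6]. Most proofs of their linear speedup require $\alpha$ to shrink with the spectral gap $1-\lambda$ of the network. Yuan, Alghunaim, and Yuan [1] removed this requirement for $L$-smooth, $\mu$-strongly convex costs. Their main result [1, Thm. 2] states that, for $\alpha\le1/(4L)$ and a common starting point, the average iterate of Exact-Diffusion satisfies

$$\mathbb E\|\bar x^k-x^\star\|^2\le(1-\mu\alpha)^k\|\bar x^0-x^\star\|^2+\frac{\alpha\sigma^2}{n\mu}+O(\alpha^2).\tag{2}$$

They state the same bound for D-SGD [1, Thm. 3].

The proof in [1] begins with a stability bound that has no speedup. It then changes basis over $\mathbb C$, bounds the norms of the transformation, and derives coupled inequalities for the average and the disagreement. Finally it solves three recursions in turn, substituting each into the next. The proofs of its three lemmas are omitted for space.

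Several other analyses are related. Guo et al. [7] treat ProxSkip, a relative of Exact-Diffusion with random communication. Early versions of that work also state a network-independent result, while the main theorem of the current version assumes $\alpha=O((1-\lambda)/L)$. Alghunaim [8] gives a one-step Lyapunov analysis of gradient tracking, again with a network-dependent learning rate. For D-SGD, Vogels, Hendrikx, and Jaggi [9] obtain bounds that avoid the spectral gap, and Versini, Mangold, and Dieuleveut [10] study the iterates as a Markov chain. We know of no earlier proof of (2) for Exact-Diffusion by a single recursion.

This paper gives such a proof, in three steps. First, we show that communication multiplies the weight on disagreement by at most $\lambda$. Second, we show that a gradient step contracts the error and raises that weight by at most $\alpha L$. Third, we choose the weight at which the two effects balance. Table I compares the resulting bounds with those of [1].

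Some ingredients are borrowed. The identity in the first step is a rescaled form of the primal-dual cancellation in [5], [11], and [1, App. I], and a dual norm like ours appears in [5]. Weighting disagreement in proportion to $\alpha L/(1-\lambda)$ is a familiar device; see [3], [8]. Norms that combine averaged and individual errors are used in [9]. What we add is the weighted gradient estimate (Lemma 2) and the balancing weight, which close the recursion with no condition linking $\alpha$ to the network.

**TABLE I:** Learning rates and second-order noise terms. Here $\underline\lambda$ is the smallest nonzero eigenvalue of the mixing matrix.

| Method | Learning rate | Coefficient of $\alpha^2\sigma^2L/\mu$ |
|---|---|---|
| Exact-Diffusion [1, Eq. (25)] | $\alpha\le\frac1{4L}$ | $\frac{3\lambda^2}{\underline\lambda(1-\sqrt\lambda)}$ |
| D-SGD [1, Remark 5] | $\alpha\le\frac1{4L}$ | $\frac{3}{2(1-\lambda)}$ |
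| **Exact-Diffusion (Thm. 1)** | $\alpha\le\frac1L$ | $\frac{\lambda}{1-\lambda}$ |
| **D-SGD (Thm. 2)** | $\alpha\le\frac1L$ | $\frac{\lambda}{1-\lambda}$ |

**Notations.** Bold vectors stack the variables of all nodes, so $\mathbf x=\mathrm{col}\{x_1,\dots,x_n\}$ and $\nabla\mathbf F(\mathbf x;\xi)=\mathrm{col}\{\nabla F_i(x_i;\xi_i)\}$. We set $\mathbf f(\mathbf x)=\sum_if_i(x_i)$ and $\mathbf x^\star=\mathbf 1\otimes x^\star$, where $x^\star$ solves (1). The errors and the heterogeneity are

$$\tilde{\mathbf x}^k\triangleq\mathbf x^k-\mathbf x^\star,\qquad \bar e^k\triangleq\bar x^k-x^\star,\qquad\zeta^2\triangleq\tfrac1n\|\nabla\mathbf f(\mathbf x^\star)\|^2,$$

where $\bar x^k=\frac1n\sum_ix_i^k$ and $\|\cdot\|$ is the Euclidean norm. The orthogonal projections onto consensus and disagreement are $\mathbf P\triangleq\frac1n\mathbf 1\mathbf 1^T\otimes I_d$ and $\mathbf Q\triangleq\mathbf I-\mathbf P$. For $t\in[0,1]$, define

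$$|\mathbf v|_t^2\triangleq\|\mathbf P\mathbf v\|^2+t\|\mathbf Q\mathbf v\|^2=\|\mathbf v\|^2-(1-t)\|\mathbf Q\mathbf v\|^2.$$

Thus $n\|\bar e^k\|^2\le|\tilde{\mathbf x}^k|_t^2$, with equality when all nodes agree.

## II. DECENTRALIZED STOCHASTIC METHODS

### A. Algorithms

Let $W\in\mathbb R^{n\times n}$ be the mixing matrix and let $\mathbf W=W\otimes I_d$. We take $\mathbf x^0$ to be deterministic; for a random start, condition on $\mathbf x^0$.

**D-SGD.** Each node takes a gradient step and then averages with its neighbors:

$$\mathbf x^{k+1}=\mathbf W\big(\mathbf x^k-\alpha\nabla\mathbf F(\mathbf x^k;\xi^k)\big).\tag{3}$$

**Exact-Diffusion.** A correction is added before averaging. With $\boldsymbol\psi^0=\mathbf x^0$,

$$\boldsymbol\psi^{k+1}=\mathbf x^k-\alpha\nabla\mathbf F(\mathbf x^k;\xi^k),\qquad\mathbf x^{k+1}=\mathbf W(\boldsymbol\psi^{k+1}+\mathbf x^k-\boldsymbol\psi^k).\tag{4}$$

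### B. Assumptions

We work in the setting of [1].

**Assumption 1** (MIXING MATRIX). *$W$ is symmetric positive semidefinite, doubly stochastic, and primitive.* ■

The eigenvalues of $W$ on $\mathbf 1^\perp$ therefore lie in $[0,\lambda]$, where $\lambda\triangleq\|W-\frac1n\mathbf 1\mathbf 1^T\|<1$.

**Assumption 2** (COSTS). *Every $f_i$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu\le L$.* ■

**Assumption 3** (NOISE). *Conditioned on $\mathcal F^k=\sigma(\mathbf x^0,\dots,\mathbf x^k)$, the vectors $s_i^k\triangleq\nabla F_i(x_i^k;\xi_i^k)-\nabla f_i(x_i^k)$, $i=1,\dots,n$, are independent, have mean zero, and have second moment at most $\sigma^2$.* ■

The only result we quote is cocoercivity [12, Thm. 2.1.12], in the following rearranged form. If $h$ is $L$-smooth and $\mu$-strongly convex, and $g=\nabla h(x)-\nabla h(y)-\mu(x-y)$, then

$$\|g\|^2\le(L-\mu)\langle g,x-y\rangle.\tag{5}$$

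Here $\langle g,x-y\rangle\ge0$ by strong convexity. Under Assumption 2, this applies to $h=\mathbf f$.

## III. ONE-STEP ANALYSIS OF EXACT-DIFFUSION

### A. Error recursion

Define

$$\mathbf u^k\triangleq\tilde{\mathbf x}^k-\alpha\big(\nabla\mathbf f(\mathbf x^k)-\nabla\mathbf f(\mathbf x^\star)+\mathbf s^k\big),\tag{6}$$

$$\mathbf z^k\triangleq\boldsymbol\psi^k-\mathbf x^k+\alpha\nabla\mathbf f(\mathbf x^\star).$$

Since $\mathbf u^k=\boldsymbol\psi^{k+1}-\mathbf x^\star+\alpha\nabla\mathbf f(\mathbf x^\star)$ and $\mathbf W\mathbf x^\star=\mathbf x^\star$, recursion (4) becomes

$$\tilde{\mathbf x}^{k+1}=\mathbf W(\mathbf u^k-\mathbf z^k),\qquad\mathbf z^{k+1}=\mathbf u^k-\tilde{\mathbf x}^{k+1}.\tag{7}$$

We measure $\mathbf z$ by $\|\mathbf z\|_{\mathbf K}^2\triangleq\mathbf z^T\mathbf K\mathbf z$, where $\mathbf K\triangleq\mathbf W(\mathbf I-\mathbf W)^\dagger$ and $\dagger$ denotes the pseudoinverse. On an eigenvector of $\mathbf W$ with eigenvalue $w<1$, the matrix $\mathbf K$ acts as $w/(1-w)\ge 0$. Because $\mathbf z^0=\alpha\nabla\mathbf f(\mathbf x^\star)$ and $\sum_i\nabla f_i(x^\star)=0$, we have

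$$\mathbf P\mathbf z^0=0,\qquad\frac1n\|\mathbf z^0\|_{\mathbf K}^2\le\frac{\alpha^2\lambda\zeta^2}{1-\lambda}.\tag{8}$$

### B. Communication and gradient steps

**Lemma 1** (COMMUNICATION STEP). *Under Assumption 1, let $\mathbf P\mathbf z=0$, $\mathbf x^+=\mathbf W(\mathbf u-\mathbf z)$, and $\mathbf z^+=\mathbf u-\mathbf x^+$. Then $\mathbf P\mathbf z^+=0$ and, for every $\theta\in[0,1]$,*

$$|\mathbf x^+|_\theta^2+\theta\|\mathbf z^+\|_{\mathbf K}^2\le|\mathbf u|_{\lambda\theta}^2+\lambda\theta\|\mathbf z\|_{\mathbf K}^2.\tag{9}$$

*Proof:* From $\mathbf P\mathbf W=\mathbf P$ we get $\mathbf P\mathbf x^+=\mathbf P\mathbf u$ and $\mathbf P\mathbf z^+=0$. Take an orthonormal eigenbasis of $\mathbf W$ on the range of $\mathbf Q$. If $\mathbf u,\mathbf z$ have coordinates $u,z$ along an eigenvector with eigenvalue $w$, then $\mathbf x^+,\mathbf z^+$ have coordinates $w(u-z)$ and $(1-w)u+wz$. The cross terms cancel in

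$$w^2(u-z)^2+\frac w{1-w}\big((1-w)u+wz\big)^2=w\Big(u^2+\frac w{1-w}z^2\Big).$$

Summing over the basis and using $0\le w\le\lambda$ gives

$$\|\mathbf Q\mathbf x^+\|^2+\|\mathbf z^+\|_{\mathbf K}^2\le\lambda\big(\|\mathbf Q\mathbf u\|^2+\|\mathbf z\|_{\mathbf K}^2\big).$$

Multiply by $\theta$ and add $\|\mathbf P\mathbf x^+\|^2=\|\mathbf P\mathbf u\|^2$. ■

**Lemma 2** (GRADIENT STEP). *Under Assumptions 2–3, let $0<\alpha\le1/L$ and $q\triangleq1-\mu\alpha$. For $t\in[0,1]$ and $t'=t+\alpha L(1-t)$,*

$$\mathbb E|\mathbf u^k|_t^2\le q^2\,\mathbb E|\tilde{\mathbf x}^k|_{t'}^2+\alpha^2\sigma^2\big(1+(n-1)t\big).\tag{10}$$

*Proof:* Write $\mathbf u^k=\mathbf a-\mathbf r-\alpha\mathbf s^k$, where

$$\mathbf a=q\tilde{\mathbf x}^k,\qquad\mathbf r=\alpha\big(\nabla\mathbf f(\mathbf x^k)-\nabla\mathbf f(\mathbf x^\star)-\mu\tilde{\mathbf x}^k\big).$$

Since $L-\mu\le Lq$, inequality (5) gives $\|\mathbf r\|^2\le\alpha L\langle\mathbf a,\mathbf r\rangle$. By Young's inequality and $|\mathbf r|_t^2\le\|\mathbf r\|^2\le\|\mathbf r\|^2/(\alpha L)$,

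$$\begin{aligned}|\mathbf a-\mathbf r|_t^2&=|\mathbf a|_t^2-2\langle\mathbf a,\mathbf r\rangle+2(1-t)\langle\mathbf Q\mathbf a,\mathbf r\rangle+|\mathbf r|_t^2\\&\le|\mathbf a|_t^2-2\langle\mathbf a,\mathbf r\rangle+\alpha L(1-t)^2\|\mathbf Q\mathbf a\|^2+\tfrac2{\alpha L}\|\mathbf r\|^2\\&\le|\mathbf a|_t^2+\alpha L(1-t)\|\mathbf Q\mathbf a\|^2=q^2|\tilde{\mathbf x}^k|_{t'}^2.\end{aligned}$$

Given $\mathcal F^k$, the vector $\mathbf a-\mathbf r$ is fixed and $\mathbf s^k$ has mean zero. Hence $\mathbb E|\mathbf u^k|_t^2=\mathbb E|\mathbf a-\mathbf r|_t^2+\alpha^2\mathbb E|\mathbf s^k|_t^2$. Independence across nodes gives $\mathbb E\|\mathbf P\mathbf s^k\|^2=\frac1n\sum_i\mathbb E\|s_i^k\|^2\le\sigma^2$, so

$$\mathbb E|\mathbf s^k|_t^2=(1-t)\,\mathbb E\|\mathbf P\mathbf s^k\|^2+t\,\mathbb E\|\mathbf s^k\|^2\le(1-t)\sigma^2+tn\sigma^2.\qquad■$$

## IV. LINEAR SPEEDUP OF EXACT-DIFFUSION

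Lemma 1 changes the weight from $\theta$ to $\lambda\theta$. Lemma 2 then changes it to $\lambda\theta+\alpha L(1-\lambda\theta)$. This equals the starting weight when

$$\theta\triangleq\frac{\alpha L}{1-\lambda+\lambda\alpha L}\le\min\Big\{1,\frac{\alpha L}{1-\lambda}\Big\}.\tag{11}$$

The inequality needs only $\alpha L\le1$. We use this value of $\theta$ from now on.

**Theorem 1** (EXACT-DIFFUSION). *Under Assumptions 1–3, let $0<\alpha\le1/L$, $\mathbf x^0=\mathbf 1\otimes x^0$, and $\rho\triangleq\max\{(1-\mu\alpha)^2,\lambda\}$. For every $k\ge0$, the iterates (4) satisfy*

$$\mathbb E\|\bar e^k\|^2\le\rho^k\Big(\|\bar e^0\|^2+\frac{\theta\alpha^2\lambda\zeta^2}{1-\lambda}\Big)+\frac{\alpha\sigma^2}{n\mu}+\frac{\alpha^2L\lambda\sigma^2}{\mu(1-\lambda)}.\tag{12}$$

*In particular, (2) holds in the explicit form*

$$\mathbb E\|\bar e^k\|^2\le(1-\mu\alpha)^k\|\bar e^0\|^2+\frac{\alpha\sigma^2}{n\mu}+\alpha^2\Big(\frac{\mu^2\|\bar e^0\|^2}{(1-\lambda)^2}+\frac{\lambda\zeta^2}{1-\lambda}+\frac{L\lambda\sigma^2}{\mu(1-\lambda)}\Big).\tag{13}$$

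*Proof:* Let

$$V_k\triangleq\frac1n\mathbb E\big[|\tilde{\mathbf x}^k|_\theta^2+\theta\|\mathbf z^k\|_{\mathbf K}^2\big],\qquad\nu\triangleq\frac{1+(n-1)\lambda\theta}n.$$

By (8) and Lemma 1, $\mathbf P\mathbf z^k=0$ for all $k$. Apply Lemma 1 to (7), and then Lemma 2 with $t=\lambda\theta$ and $t'=\theta$:

$$V_{k+1}\le\frac1n\mathbb E\big[q^2|\tilde{\mathbf x}^k|_\theta^2+\lambda\theta\|\mathbf z^k\|_{\mathbf K}^2\big]+\alpha^2\sigma^2\nu\le\rho V_k+\alpha^2\sigma^2\nu.\tag{14}$$

Therefore $\mathbb E\|\bar e^k\|^2\le V_k\le\rho^kV_0+\alpha^2\sigma^2\nu/(1-\rho)$. By (8) and $\mathbf Q\tilde{\mathbf x}^0=0$, the value $V_0$ is at most the expression in parentheses in (12). The two bounds on $\theta$ in (11), together with $1-q^2\ge\mu\alpha$, give

$$\frac\nu{1-q^2}\le\frac1{n\mu\alpha}+\frac{L\lambda}{\mu(1-\lambda)},\qquad\frac\nu{1-\lambda}\le\frac1n+\frac\lambda{1-\lambda}.\tag{15}$$

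The first right-hand side is at least the second, since $\mu\alpha\le1$ and $\mu\le L$. It therefore bounds $\nu/(1-\rho)$, which proves (12).

Finally, either $\lambda\le q$, in which case $\rho\le q$, or else $\mu\alpha>1-\lambda$. In both cases

$$\rho^k\le q^k+\Big(\frac{\mu\alpha}{1-\lambda}\Big)^m\rho^k\qquad\text{for every }m\ge0.\tag{16}$$

Use (16) with $m=2$ on the term $\rho^k\|\bar e^0\|^2$ of (12). Since $\rho,\theta\le1$, this gives (13). ■

**Remark 1** (WHY THE LEARNING RATE IS NETWORK-INDEPENDENT). *The coupled inequalities of [1] control the effect of the gradient on disagreement through its Lipschitz constant. This feeds the full error back into the disagreement, with a coefficient of order $\alpha^2L^2/(1-\lambda)$; see [1, Eq. (17b)]. Absorbing that term takes either a small learning rate or a separate stability theorem. Lemma 2 applies cocoercivity to the whole network vector, so the term never arises.* ■

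**Remark 2** (THE FINER BOUNDS OF [1]). *Theorem 1 also implies both refinements of (2) stated in [1] for Exact-Diffusion with $\alpha\le1/(4L)$.*

*(i) The explicit remainder in [1, Eq. (25)] is at least*

$$\frac{3\alpha^2L}{\mu\underline\lambda}\Big(\frac{L^2\lambda^2\|\bar e^0\|^2}{(1-\sqrt\lambda)^2}+\frac{\zeta^2}{2(1-\lambda)}+\frac{\lambda^2\sigma^2}{1-\sqrt\lambda}\Big).$$

*We have $\underline\lambda\le1$, $\lambda^2/\underline\lambda\ge\lambda$, and $1-\sqrt\lambda\le1-\lambda$. Hence the last two terms dominate their counterparts in (13). The first remainder term of (13) is needed only when $\lambda>q\ge3/4$, and then it is dominated too.*

*(ii) Taking $m=3$ in (16) and using $\theta\le\alpha L/(1-\lambda)$ replaces the first two remainder terms of (13) by*

$$\alpha^3\rho^k\Big(\frac{\mu^3\|\bar e^0\|^2}{(1-\lambda)^3}+\frac{L\lambda\zeta^2}{(1-\lambda)^2}\Big).$$

*Since $\rho\le\max\{\sqrt\lambda,1-\mu\alpha\}$, this yields [1, Eq. (26)], which is stated there without proof. In particular, the error tends to zero geometrically when $\sigma=0$.* ■

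## V. LINEAR SPEEDUP OF D-SGD

With $\mathbf u^k$ defined by (6) and $\mathbf z^0=\alpha\nabla\mathbf f(\mathbf x^\star)$, recursion (3) reads

$$\tilde{\mathbf x}^{k+1}=\mathbf W(\mathbf u^k-\mathbf z^0).$$

This is (7) with $\mathbf z$ held at its initial value, so the same two lemmas apply.

**Theorem 2** (D-SGD). *Under Assumptions 1–3, let $0<\alpha\le1/L$ and $\mathbf x^0=\mathbf 1\otimes x^0$. For every $k\ge0$, the iterates (3) satisfy*

$$\mathbb E\|\bar e^k\|^2\le(1-\mu\alpha)^{2k}\|\bar e^0\|^2+\frac{\alpha\sigma^2}{n\mu}+\frac{\alpha^2L}\mu\Big(\frac{\lambda\sigma^2}{1-\lambda}+\frac{\lambda^2\zeta^2}{(1-\lambda)^2}\Big).\tag{17}$$

*In particular, (2) holds for D-SGD.*

*Proof:* Let $U_k\triangleq\frac1n\mathbb E|\tilde{\mathbf x}^k|_\theta^2$, so that $\mathbb E\|\bar e^k\|^2\le U_k$ and $U_0=\|\bar e^0\|^2$. Apply Lemma 1 with $\mathbf z=\mathbf z^0$ and discard the nonnegative term $\theta\|\mathbf z^+\|_{\mathbf K}^2$. Lemma 2 and (8) then give

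$$U_{k+1}\le q^2U_k+\alpha^2\sigma^2\nu+\frac{\theta\alpha^2\lambda^2\zeta^2}{1-\lambda}.$$

Iterate this inequality. The first bound in (15) and $\theta/(1-q^2)\le L/(\mu(1-\lambda))$ give (17). ■

**Remark 3** (HETEROGENEITY BIAS). *The two algorithms differ only in the term $\|\mathbf z\|_{\mathbf K}^2$. Exact-Diffusion contracts it, so $\zeta$ enters (12) only through a transient. D-SGD incurs it at every iteration, which leaves the last term of (17). Remark 5 of [1] expresses this bias differently, through the gradient at the fixed point of noiseless D-SGD rather than at $x^\star$.* ■

## VI. CONCLUSION

The linear speedup theorems of [1] follow from a single recursion once disagreement is given the weight (11). The proof needs no preliminary stability theorem, no complex change of basis, and no coupled system of inequalities. It also extends the range of learning rates to $\alpha\le1/L$ and removes the dependence on the smallest nonzero eigenvalue of $W$.
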